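\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title[Model Updating with Fewer Sensors than Uncertainties]{Model Updating with Fewer Sensors than Uncertainties: Finite Determinacy of Analytic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of an unknown term $\eta(v)$ in a nonlinear model is fixed by noise-free input-output data when there are too few sensors to reconstruct the signal $\eta(v(t))$. The model and $\eta$ are real analytic, experiments start at an equilibrium, and the linearization there is controllable and observable. No genericity or parametrization of $\eta$ is assumed. The answer depends on two integers of the linearization: the smallest right Kronecker index $\epsilon$ from uncertainty to output, and the largest number $\rho$ of times that a combination of the arguments $v$ can be differentiated without leaving their span. If $\epsilon>\rho$, every $\eta$ is determined by the data and its Taylor polynomial of degree $\max\{1,(\rho+2)(\nu-2)\}$, where $\nu$ is the observability index. If $\epsilon\le\rho$, the linear model already has indistinguishable updates depending on an arbitrary analytic function. Degree one suffices if $\epsilon\ge\dim v$. For $\rho=0$, degree $\max\{1,\nu-2\}$ suffices and is optimal in the worst case. For a roll plane vehicle model, one input and one sensor determine both unknown suspension forces uniquely.
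\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A first-principles model is rarely complete. Model updating keeps the known equations and learns the missing terms from measurements. If a learned term is to be read as physics, or used to predict unmeasured states, a good fit is not enough. The measurements must also determine that term.

Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw \cite{source} update a nonlinear model from input-output data in two steps. A filter reconstructs the state and the uncertainty signal, and a semi-definite program then fits an uncertainty model under a stability constraint. The first step needs at least one sensor per uncertainty channel (Remark~\ref{rem:sensors}). With fewer sensors, some nonzero signals in these channels leave no trace in the linearized output. However, the uncertainty is one fixed function evaluated along many trajectories, which is far more restrictive than an arbitrary signal. This paper studies when that restriction compensates for the missing sensors.

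\emph{Existing Literature:} Reconstruction of unknown input signals rests on left invertibility \cite{sain}, and the filter in \cite{source} is an unknown input estimator from \cite{fault}. For finitely many unknown parameters, identifiability can be decided by differential algebra \cite{hong}, and rank conditions are available for linear interconnections \cite{zhou}. These tests compare candidates within one finite parametrization.

For unknown functions, Boyd and Chua \cite{boyd} prove uniqueness results for systems with one scalar nonlinearity. Hsu, Poolla and Vincent \cite{hsu} identify static maps in a known linear interconnection when their arguments can be inferred from the measurements. Ambiguities of parallel Wiener--Hammerstein models are discussed in \cite{schoukens}. Vizuete and Hendrickx \cite{vizuete} show that nonlinearity reduces the number of sensors needed in discrete-time networks with all nodes excited. Closest in aim is the work of Loman, Browning and Baker \cite{loman}, who extend structural identifiability to unknown functions in differential equations and show how to assess it for a given model. To our knowledge, no earlier criterion separates finite-dimensional from functional ambiguity for a multivariable uncertainty whose arguments and values are both unmeasured.

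Several of our tools are classical. We expand the output in the input amplitude, as in Volterra theory \cite{rugh} and in nonlinear inverse problems \cite{klu}. This leads to a homological equation like those for control normal forms \cite{kang}, which we study using the module of linear signals \cite{fliess}. Determination by a finite Taylor polynomial is a familiar phenomenon in geometry \cite{chern}. The new step is to decide when this equation has solutions of high degree that depend only on the prescribed arguments.

Throughout, models are analytic, data are noise-free, and the linearization at the initial equilibrium is minimal. The contributions are the following.
\begin{enumerate}[label=(\alph*)]
\item \textbf{\emph{An Exact Threshold:}} All models with a given linearization are determined by the data and finitely many Taylor coefficients if and only if two integers of that linearization satisfy $\epsilon>\rho$ (Corollary~\ref{cor:exact}). There is no exceptional set of uncertainties. Hence sparse, odd and conservative nonlinearities, which are common in practice but not generic, are included.
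\item \textbf{\emph{Explicit Degrees:}} We bound the degree of the coefficients that the data can leave undetermined (Theorem~\ref{thm:main}). For $\rho=0$ the bound is attained (Theorem~\ref{thm:sharp}).
\item \textbf{\emph{Reconstruction without Signal Estimation:}} If $\epsilon>\rho$ and the low-degree coefficients are given, all others follow from linear equations. For a Hurwitz linearization and small inputs, the resulting models share an invariant ellipsoid and converge geometrically (Proposition~\ref{prop:learn}).
\item \textbf{\emph{One-Sensor Identifiability:}} In the case study of \cite{source}, one of the four sensors determines the two-channel uncertainty among all analytic functions, with no coefficient given in advance (Proposition~\ref{prop:roll}).
\end{enumerate}

\textbf{Notation:} Analytic functions are real analytic near the origin and are compared as germs. Equal germs agree on any connected open set containing the origin on which both functions are analytic. We write $\eta^{[k]}$ for the Taylor polynomial of $\eta$ of degree $k$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. For a nonzero power series $Z$, $\ord Z$ is the lowest total degree that occurs, and the \emph{initial form} of $Z$ is its homogeneous part of that degree.

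\section{Problem Formulation}\label{sec:problem}

We study the model
\begin{equation}\label{eq:sys}
\dot x=f(x,u)+S\eta(v),\qquad v=V_xx+V_uu,\qquad y=Cx,\qquad x(0)=0,
\end{equation}
with $x\in\R^n$, $u\in\R^l$, $y\in\R^m$, $v\in\R^p$ and $\eta(v)\in\R^q$. The prior model $f$ and the matrices $S$, $V:=[V_x\ V_u]$ and $C$ are known, and the uncertainty $\eta$ is unknown. After removing redundant channels and arguments, $S$ has full column rank and $V$ has full row rank. The disturbance-free system of \cite{source} corresponds to $v=(V_\eta x,u)$. Let $[A\ B]$ be the Jacobian of $f(x,u)+S\eta(v)$ at the origin.

\begin{assum}[Regularity]\label{as:reg}
The functions $f$ and $\eta$ are analytic and vanish at the origin. The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
\end{assum}

The observability index $\nu\le n$ is the least integer for which the rows of $C,CA,\dots,CA^{\nu-1}$ span $\R^n$.

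\begin{defn}[Finite Determinacy]
An analytic $\tilde\eta$ with $\tilde\eta(0)=0$ is \emph{indistinguishable} from $\eta$ if the two models \eqref{eq:sys} have the same output on $[0,1]$ for all smooth inputs of sufficiently small amplitude. The uncertainty $\eta$ is \emph{$k$-determined}, $k\ge1$, if every such $\tilde\eta$ with $\tilde\eta^{[k]}=\eta^{[k]}$ equals $\eta$. It is \emph{finitely determined} if this holds for some $k$.
\end{defn}

\begin{prob}[Information in Input-Output Data]\label{prob}
Characterize the linearizations for which every model satisfying Assumption~\ref{as:reg} has a finitely determined uncertainty, and bound the required degree.
\end{prob}

\subsection{Two Structural Indices}
The first index describes the signals that the sensors miss. Consider the pencil
\begin{equation}\label{eq:pencil}
\cP(s):=\begin{bmatrix}sI-A&-S\\ C&0\end{bmatrix}.
\end{equation}

\begin{defn}[Masking Index]
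The masking index $\epsilon$ is the least degree of a nonzero polynomial vector $(X(s),W(s))$ in the kernel of $\cP(s)$. If there is none, $\epsilon:=\infty$.
\end{defn}

This is the smallest right Kronecker index of $\cP$, computable by the staircase algorithm \cite{vandooren}. Every nonzero kernel vector has $X\ne0$ and $\deg W=\deg X+1$, so $\epsilon\ge1$. The second index describes the derivatives that are available among the arguments of $\eta$.

\begin{defn}[Chain Index]
The chain index $\rho$ is the largest $r\ge0$ for which there are row vectors $c_0\neq0,c_1,\dots,c_r$ with
\begin{equation}\label{eq:chain}
c_iV_u=0,\qquad c_iV_x[A\ B]=c_{i+1}V,\qquad 0\le i<r.
\end{equation}
\end{defn}

Condition \eqref{eq:chain} is linear in the $c_i$. It says that $\frac{d}{dt}c_iv=c_{i+1}v$ along $\dot x=Ax+Bu$. In a controllable system, no nonzero linear function of $(x,u)$ obeys an autonomous linear differential equation. Thus $c_0,\dots,c_r$ are independent, and $\rho\le p-1$.

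Changing $\eta$ replaces $[A\ B]$ by $[A\ B]+S\Theta V$ for some matrix $\Theta$. This preserves $\epsilon$, through $(X,W)\mapsto(X,W-\Theta V_xX)$. It also preserves the solvability of \eqref{eq:chain} for $r=1$. Hence $\epsilon$, and whether $\rho=0$, can be read from the prior model alone.

\begin{rem}[Sensors Required for Signal Estimation]\label{rem:sensors}
If $m<q$, the linear part of the prior has a nonzero steady state $(x,w)$, with constant uncertainty $w$, that gives zero output. In the notation of \cite[Proposition~1]{source}, the vector $e=(x,w,0,\dots,0)$ satisfies $A_ae=0$ and $C_ae=0$. Then $e^\top X_{11}e\ge0$, so the estimator design program there is infeasible. Our results impose no relation between $m$ and $q$.
\end{rem}

\subsection{Amplitude Expansion}
For a smooth input $u$, let $v_u(t)$ be the signal $v$ produced by $\dot x=Ax+Bu$, $x(0)=0$. For a homogeneous polynomial $\delta:\R^p\to\R^q$ of degree $k$, define
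\begin{equation}\label{eq:Lambda}
(\Lambda_k\delta)(u,t):=\int_0^tCe^{A(t-\tau)}S\,\delta(v_u(\tau))\,d\tau,\qquad t\in[0,1].
\end{equation}
Suppose that $\tilde\eta-\eta=\delta+O(\|v\|^{k+1})$ with $k\ge2$, and apply the input $\lambda u$ to both models. Their state difference satisfies $\dot e=(A+O(\lambda))e+\lambda^kS\delta(v_u)+O(\lambda^{k+1})$ and $e(0)=0$. Therefore
\begin{equation}\label{eq:amp}
\tilde y(t)-y(t)=\lambda^k(\Lambda_k\delta)(u,t)+O(\lambda^{k+1}).
\end{equation}
The main task is to decide whether the linear maps $\Lambda_k$ are injective for large $k$.

\section{Finite Determinacy and Functional Ambiguity}\label{sec:main}

\subsection{The Case $\epsilon>\rho$}
The following theorem is the main result.

\begin{thm}[Finite Determinacy]\label{thm:main}
Let \eqref{eq:sys} satisfy Assumption~\ref{as:reg} and suppose that $\epsilon>\rho$. Define
\begin{equation}\label{eq:k0}
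k_0:=\begin{cases}
1,&\text{if }\epsilon\ge p,\\
\max\{1,\nu-2\},&\text{if }\epsilon<p\text{ and }\rho=0,\\
\max\{1,(\rho+2)(\nu-2)\},&\text{otherwise.}
\end{cases}
\end{equation}
Then $\Lambda_k$ is injective for every $k>k_0$, and $\eta$ is $k_0$-determined.
\end{thm}
\noindent\emph{\textbf{Proof:}} See Appendices~\ref{ap:tensor}--\ref{ap:main}.\hfill$\blacksquare$

\begin{cor}[All Models Consistent with the Data]\label{cor:class}
Let Assumption~\ref{as:reg} hold, and let $\epsilon\ge p$ or $\rho=0$. Then $\tilde\eta\mapsto\tilde\eta^{[k_0]}$ is injective on the set of all uncertainties indistinguishable from $\eta$.
\end{cor}
\noindent\emph{\textbf{Proof:}} Indistinguishable models have linearizations of order $n$ with the same impulse response. All of them are therefore minimal and similar, and they share $\nu$. They also share $\epsilon$ and whether $\rho=0$. Apply Theorem~\ref{thm:main} to each model.\hfill$\blacksquare$

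\medskip
In particular, when $\epsilon\ge p$, the nonlinear updating problem has a unique solution whenever its linearization does.

\subsection{The Case $\epsilon\le\rho$}
A kernel vector of $\cP$ turns a scalar signal and its first $\epsilon$ derivatives into an uncertainty signal that the sensors miss. A chain of length $\epsilon$ allows a static function of $v$ to generate such a signal.

\begin{thm}[Functional Ambiguity]\label{thm:amb}
Let Assumption~\ref{as:reg} hold, with $f$ linear and $\epsilon\le\rho$. Suppose that $\eta$ is linear, or that some solution of \eqref{eq:chain} with $r=\epsilon$ has $c_iV_xS=0$ for $0\le i\le\epsilon-2$. Then each scalar analytic function $\phi$ with $\phi(0)=\phi'(0)=0$ defines an uncertainty $\eta_\phi$ indistinguishable from $\eta$, with $\eta_0=\eta$. For $\phi\ne\tilde\phi$,
\[
\ord(\eta_\phi-\eta_{\tilde\phi})=\ord(\phi-\tilde\phi).
\]
In particular, $\phi\mapsto\eta_\phi$ is injective and $\eta$ is not finitely determined.
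\end{thm}
\noindent\emph{\textbf{Proof:}} See Appendix~\ref{ap:amb}.\hfill$\blacksquare$

\medskip
Theorems~\ref{thm:main} and \ref{thm:amb} together solve Problem~\ref{prob}.

\begin{cor}[Exact Threshold]\label{cor:exact}
Fix $(A,B,C,S,V)$ with $(A,B,C)$ minimal. The following are equivalent:
\begin{enumerate}
\item $\epsilon>\rho$;
\item in every analytic model \eqref{eq:sys} with $f(0)=0$, $\eta(0)=0$ and this linearization, $\eta$ is finitely determined;
\item for $f(x,u)=Ax+Bu$, the uncertainty $\eta=0$ is finitely determined.
\end{enumerate}
\end{cor}

\begin{rem}[Unstructured Updates]
The cost modification approach of \cite{source} lets the learned term enter every state equation, that is, $S=I$. Then $\epsilon=1$ unless the full state is measured, and the condition $c_iV_xS=0$ in Theorem~\ref{thm:amb} is vacuous. For a linear prior, under Assumption~\ref{as:reg}, either $\rho=0$ and every $\eta$ is finitely determined, or $\rho\ge1$ and none is. Requiring local exponential stability cannot select among the models $\eta_\phi$, since they share their linearization.
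\end{rem}

\subsection{Optimality of the Degree}
The finite ambiguity allowed by Theorem~\ref{thm:main} does occur, and its degree can be arbitrarily high.

\begin{thm}[Sharpness for $\rho=0$]\label{thm:sharp}
For every $k\ge2$, there is a model satisfying Assumption~\ref{as:reg} with linear $f$, $\eta=0$, three inputs, three outputs, $\rho=0$ and $\nu=k+2$, in which a nonzero homogeneous polynomial of degree $k$ is indistinguishable from $\eta$. Hence $\nu-2$ in the second line of \eqref{eq:k0} cannot be lowered.
\end{thm}
\noindent\emph{\textbf{Proof:}} See Appendix~\ref{ap:sharp}.\hfill$\blacksquare$

\section{Reconstruction with a Stability Guarantee}\label{sec:learn}

Theorem~\ref{thm:main} yields an updating procedure that never estimates the uncertainty signal. Let $y_k(u,t)$ be the coefficient of $\lambda^k$ in the response of the system to $\lambda u$. Let $\hat y_k(u,t)$ be the same coefficient for the model with uncertainty $\eta^{[k-1]}$.

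\begin{prop}[Recursive Model Updating]\label{prop:learn}
Let Assumption~\ref{as:reg} hold with $\epsilon>\rho$, and let $\eta^{[k_0]}$ be given.
\begin{enumerate}
\item For each $k>k_0$, the term $\delta=\eta^{[k]}-\eta^{[k-1]}$ is the unique solution of $q\binom{p+k-1}{k}$ scalar linear equations selected from
\[
(\Lambda_k\delta)(u,t)=y_k(u,t)-\hat y_k(u,t).
\]
The selection depends only on $k$ and $(A,B,C,S,V)$.
\item If $A$ is Hurwitz, there are an ellipsoid $\mathcal E$ centered at the origin and constants $\bar u,c>0$ with the following property. For every $K\ge k_0$ and every input bounded by $\bar u$, the set $\mathcal E$ is forward invariant for the model with uncertainty $\eta^{[K]}$. Its state $x_K$, started at zero, satisfies
\[
\sup_{t\ge0}\|x_K(t)-x(t)\|\le c\,2^{-K}.
\]
\end{enumerate}
\end{prop}
\noindent\emph{\textbf{Proof:}} See Appendix~\ref{ap:learn}.\hfill$\blacksquare$

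\medskip
The error bound covers the full state, including its unmeasured components. It presumes exact values of $y_k$, and we make no claim about the conditioning of the equations.

\section{Case Study}\label{sec:case}

\subsection{Mechanical Systems}
Let $x=(\theta,\dot\theta)$ consist of positions and velocities, let $\eta$ enter only the accelerations, and let Assumption~\ref{as:reg} hold. If the unknown forces depend on displacements $v=V_0\theta$, the entries of $v$ and $\dot v$ are independent, so $\rho=0$. Corollary~\ref{cor:class} then applies to any number of unknown forces, even with one input and one output.

Suppose instead that $v=(V_0\theta,V_0\dot\theta)$. A kernel vector of degree one would require a nonzero $X\in\operatorname{Im}S$ with $AX\in\operatorname{Im}S$. This is impossible, because the position block of $AX$ is the velocity block of $X$. Thus $\epsilon\ge2$. If, in the linearization, no nonzero combination of the entries of $V_0\ddot\theta$ is a function of $v$, then $\rho=1$ and Theorem~\ref{thm:main} applies again.

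\subsection{Roll Plane Model}
The vehicle model of \cite{source} has body displacements $\theta_b\in\R^2$, wheel displacements $\theta_w\in\R^2$ and suspension deflections $v=\theta_b-\theta_w$. It can be written as
\begin{equation}\label{eq:roll}
\ddot\theta_b=-JF,\qquad m_t\ddot\theta_w+k_t\theta_w=F+k_t\begin{bmatrix}u\\0\end{bmatrix},\qquad F=k_sv+g(\dot v)+\eta(v).
\end{equation}
Here $m_t,k_t,k_s>0$, and the known damping force $g$ is analytic with $g(0)=0$ and Jacobian $c_sI$ at zero, $c_s>0$. The matrix $J$ has eigenvectors $(1,\pm1)$ and eigenvalues $j_\pm>0$. For the parameters of \cite{source}, $j_+\approx0.0034$ and $j_-\approx0.0183$ in SI units. The true uncertainty there is a pair of linear-plus-cubic springs, and four outputs are measured.

\begin{prop}[One Sensor Suffices]\label{prop:roll}
Consider \eqref{eq:roll} with $j_+\ne j_-$ and the single output $y=v_1$. Let $\eta$ be analytic with $\eta(0)=0$, and let $k_sv+\eta(v)$ have Jacobian $\kappa I$ at zero, with $\kappa>0$, as in \cite{source}. Then every analytic $\tilde\eta:\R^2\to\R^2$ indistinguishable from $\eta$ equals $\eta$.
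\end{prop}
\noindent\emph{\textbf{Proof:}} See Appendix~\ref{ap:roll}.\hfill$\blacksquare$

\medskip
The competitor $\tilde\eta$ may have any linear part and may couple the two suspensions. By Remark~\ref{rem:sensors}, the estimator of \cite{source} cannot be designed for this sensor configuration.

\section{Conclusion}
For analytic models with a minimal linearization, the inequality $\epsilon>\rho$ guarantees that missing sensors cost only finitely many Taylor coefficients of the uncertainty. No weaker condition on the linearization gives this guarantee. Three questions are not settled here: the optimal degree when $1\le\rho<\epsilon<p$, the status of individual nonlinear models with $\epsilon\le\rho$ outside Theorem~\ref{thm:amb}, and the accuracy attainable from noisy data.

\appendix

\section{Tensor Form of the Equation $\Lambda_k\delta=0$}\label{ap:tensor}

Let $\cM$ be the real vector space of linear forms in finitely many of the variables $x,u,\dot u,\ddot u,\dots$. Let $s$ act on $\cM$ as the time derivative along $\dot x=Ax+Bu$. By controllability and the Brunovsk\'y normal form \cite{brunovsky}, there are $l$ forms which, together with their derivatives, are a basis of $\cM$. Thus $\cM\cong\R[s]^l$; see also \cite{fliess}. Let $\cB\subset\cM$ be the $p$-dimensional span of the entries of $v$. By the definition of $\rho$,
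\begin{equation}\label{eq:nochain}
b,sb,\dots,s^{\rho+1}b\in\cB\quad\Longrightarrow\quad b=0.
\end{equation}

Tensor products are taken over $\R$. Elements of $\cM^{\otimes k}$ are vector-valued polynomials in $s_1,\dots,s_k$, where $s_i$ acts on the $i$-th factor. Put $D:=s_1+\dots+s_k$. Every nonzero polynomial in $D$ acts injectively on $\cM^{\otimes k}$. We identify homogeneous polynomials of degree $k$ in $x,u,\dot u,\dots$ with symmetric tensors. By the product rule, the time derivative then corresponds to $D$. Polynomials in $v$ lie in $\cB^{\otimes k}$.

\begin{lem}\label{lem:hom}
If $\Lambda_k\delta=0$, there is $\psi\in(\cM^{\otimes k})^n$ such that
\begin{equation}\label{eq:hom}
D\psi=A\psi+S\delta,\qquad C\psi=0,\qquad \psi=\Pi(D)\delta,
\end{equation}
where $\Pi$ is a polynomial matrix of degree at most $\nu-2$ (with $\Pi=0$ if $\nu=1$).
\end{lem}
\begin{proof}
Let $w=\delta(v_u)$, and let $\dot\xi=A\xi+Sw$ with $\xi(0)=0$. By hypothesis $C\xi=0$. Differentiation gives
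\[
CA^j\xi=-\sum_{i<j}CA^{j-1-i}Sw^{(i)},\qquad 0\le j\le\nu-1.
\]
Hence $\xi=\Pi(d/dt)w$ for a matrix $\Pi$ as stated, independent of $u$. Define $\psi:=\Pi(D)\delta$. The first two identities in \eqref{eq:hom} hold along every trajectory of the linearization that starts at rest. By controllability, these trajectories attain every value of $(x,u,\dots,u^{(j)})$ at time $1$, for each $j$. So the identities hold as polynomial identities.
\end{proof}

\begin{lem}\label{lem:kron}
Let $(\psi,\delta)$ satisfy \eqref{eq:hom} with $\delta\ne0$. Then $\epsilon<\infty$, and there are integers $\epsilon_1,\dots,\epsilon_\mu\ge\epsilon$ and tensors $\zeta_1,\dots,\zeta_\mu\in\cM^{\otimes k}$, not all zero, such that:
\begin{enumerate}[label=(\roman*)]
\item each $D^i\zeta_j$ with $0\le i\le\epsilon_j$ is a real linear combination of the entries of $\psi$ and $\delta$;
\item for each $j$ there are real numbers $a_{jhi}$ with
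\begin{equation}\label{eq:beta}
\beta_j:=D^{\epsilon_j}\zeta_j+\sum_{h=1}^\mu\sum_{i<\epsilon_h}a_{jhi}D^i\zeta_h\ \in\ \cB^{\otimes k}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Kronecker's theorem \cite[Ch.~XII]{gantmacher} gives constant invertible real matrices $U_1,U_2$ with
\[
U_1\cP(s)U_2=\operatorname{diag}\big(L_{\epsilon_1}(s),\dots,L_{\epsilon_\mu}(s),\cP_0(s)\big).
\]
Here $L_e(s)=s[I_e\ 0]-[0\ I_e]$, the pencil $\cP_0$ has full column rank over $\R(s)$, and $\epsilon=\min_j\epsilon_j$. Write the equation $\cP(D)(\psi,\delta)=0$ in the variables $U_2^{-1}(\psi,\delta)$. The variables of the block $\cP_0$ are annihilated by a nonzero polynomial in $D$, so they vanish. Those of the block $L_{\epsilon_j}$ have the form $(\zeta_j,D\zeta_j,\dots,D^{\epsilon_j}\zeta_j)$. This proves (i), and it gives
\[
(\psi,\delta)=\sum_{j}\sum_{i\le\epsilon_j}(x_{ji},w_{ji})\,D^i\zeta_j,
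\]
where the $(x_{ji},w_{ji})$ are distinct columns of $U_2$. In particular, $\mu\ge1$ and some $\zeta_j$ is nonzero.

The vector $\sum_i(x_{ji},w_{ji})s^i$ lies in the kernel of $\cP(s)$. The coefficient of $s^{\epsilon_j+1}$ in this relation gives $x_{j\epsilon_j}=0$. Therefore the vectors $w_{1\epsilon_1},\dots,w_{\mu\epsilon_\mu}$ are independent. Applying to $\delta$ a family of linear functionals dual to them gives (ii).
\end{proof}

\section{Two Lemmas on Polynomials}\label{ap:poly}

The first lemma shows that each variable in a certain divisibility condition costs one degree. Its hypothesis on the degrees in the $t_i$ is where $\epsilon>\rho$ will be used.

\begin{lem}\label{lem:gain}
Let $Z\in\R[t_1,\dots,t_N,\sigma]$ be nonzero and have degree at most $e$ in each $t_i$. If $(\sigma+\partial_{t_1}+\dots+\partial_{t_N})^eZ$ is divisible by $t_1\cdots t_N$, then $\deg_\sigma Z\ge N$.
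\end{lem}
\begin{proof}
We use induction on $N$, for all $e$ at once. The case $N=0$ is trivial. For $N\ge1$, put $R:=\sigma+\partial_{t_1}+\dots+\partial_{t_{N-1}}$. This operator raises the degree in $\sigma$ of a nonzero polynomial by exactly one, so it is injective. It does not raise the degree in any $t_i$.

Write $Z=\sum_{i=0}^aZ_i\,t_N^i/i!$, where the $Z_i$ do not involve $t_N$, $Z_a\ne0$ and $a\le e$. Setting $t_N=0$ in $(R+\partial_{t_N})^eZ$ gives
\[
\sum_{i=0}^a\binom ei R^{e-i}Z_i=0.
\]
We cancel $R^{e-a}$ and obtain
\[
Z_a=RZ',\qquad Z':=-\binom ea^{-1}\sum_{i<a}\binom eiR^{a-1-i}Z_i.
\]
Thus $Z'\ne0$, $\deg_\sigma Z'\le\deg_\sigma Z-1$, and $Z'$ has degree at most $e$ in each remaining $t_i$. The coefficient of $t_N^a/a!$ in $(R+\partial_{t_N})^eZ$ is $R^eZ_a=R^{e+1}Z'$, and it is divisible by $t_1\cdots t_{N-1}$. The induction hypothesis, with exponent $e+1$, gives $\deg_\sigma Z'\ge N-1$.
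\end{proof}

\begin{lem}\label{lem:poly}
Let $e\ge r\ge1$ and $d\ge0$ be integers, and put $\partial:=\partial_{t_1}+\dots+\partial_{t_k}$. Suppose that a nonzero $P\in\R[t_1,\dots,t_k]$ has these properties:
\begin{enumerate}[label=(P\arabic*)]
\item $P$ has degree at most $r$ in each variable;
\item $\partial^eP$ is divisible by $t_1\cdots t_k$;
\item for $0\le i\le e$, the polynomial $\partial^iP$ vanishes whenever $d+1$ of the variables are zero.
\end{enumerate}
Then $k\le(r+1)d$.
\end{lem}
\begin{proof}
Suppose that $k>(r+1)d$. By (P1), $P$ is nonzero at some point of the grid $\{0,\dots,r\}^k$. At least $d+1$ coordinates of this point are equal. After relabeling the variables, with $N:=k-d-1$, the polynomial
\[
Q(t_1,\dots,t_N,t):=P(t_1,\dots,t_N,t,\dots,t)
\]
is therefore nonzero. Under this restriction, $\partial$ becomes $\partial':=\partial_t+\partial_{t_1}+\dots+\partial_{t_N}$. By (P3), $(\partial')^iQ$ vanishes at $t=0$ for $i\le e$. Induction on $i$ gives the same for $\partial_t^iQ$. Hence
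\[
Q=\sum_{i=e+1}^{K}Q_i(t_1,\dots,t_N)\,\frac{t^i}{i!},\qquad K:=r(d+1).
\]

Consider the $\R[t_1,\dots,t_N]$-linear substitution $t^i/i!\mapsto\sigma^{K-i}$, $0\le i\le K$, and let $Z\neq0$ be the image of $Q$. On polynomials divisible by $t$, this substitution turns $\partial_t$ into multiplication by $\sigma$. Since $t^{e+1}$ divides $Q$, the image of $(\partial')^eQ$ is $(\sigma+\partial_{t_1}+\dots+\partial_{t_N})^eZ$. By (P2), this is divisible by $t_1\cdots t_N$. As $Z$ has degree at most $r\le e$ in each $t_i$, Lemma~\ref{lem:gain} yields
\[
k-d-1=N\le\deg_\sigma Z\le K-e-1\le rd-1.
\]
So $k\le(r+1)d$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Suppose that $\tilde\eta\ne\eta$ is indistinguishable from $\eta$ and $\tilde\eta^{[k_0]}=\eta^{[k_0]}$. The initial form $\delta$ of $\tilde\eta-\eta$ has degree $k>k_0\geq1$, and $\Lambda_k\delta=0$ by \eqref{eq:amp}. It therefore suffices to prove the injectivity claim.

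Let $\delta\ne0$ be homogeneous of degree $k\ge2$ with $\Lambda_k\delta=0$. Take $\psi$, $\zeta_j$ and $\beta_j$ from Lemmas~\ref{lem:hom} and \ref{lem:kron}. If $\nu=1$, then $\psi=0$ and $S\delta=0$, which is impossible. So $d:=\nu-2\ge0$. We show that $\epsilon<p$, that $k\le(\rho+2)d$, and that $k\le d$ if $\rho=0$. These statements cover the three lines of \eqref{eq:k0}.

\medskip
\emph{Step 1: $\epsilon<p$.} Choose a basis of $\cB\subset\R[s]^l$ adapted to the filtration by degree. The leading terms of its elements are linearly independent over $\R$, and so are their tensor products. Consequently, the homogeneous part of highest degree of any nonzero element of $\cB^{\otimes k}$ is a combination of these products. It contains at most $p$ distinct powers of $s_1$.

Among the nonzero $\zeta_j$, choose one that maximizes $\deg\zeta_j+\epsilon_j$, where $\deg$ is total degree. By \eqref{eq:beta}, the highest part of $\beta_j$ is $(s_1+\dots+s_k)^{\epsilon_j}$ times the highest part of $\zeta_j$. Take a nonzero scalar component of it. Since $k\ge2$, we can fix real $s_2,\dots,s_k$ with nonzero sum so that this component remains a nonzero polynomial in $s_1$. It has at most $p$ terms and a nonzero root of multiplicity at least $\epsilon_j$.

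A nonzero polynomial with $p'$ terms cannot have a nonzero root of multiplicity $p'$ or more. Indeed, applying $(s_1\,d/ds_1)^i$ at that root, $0\le i<p'$, gives a nonsingular Vandermonde system for its terms. Hence $\epsilon\le\epsilon_j<p$.

\medskip
\emph{Step 2: Passage to power series.} Let $\pi:\cM\to\cH:=\cM/\cB$ be the quotient map, and define
\[
\Gamma b:=\sum_{i\ge0}\pi(s^ib)\,\frac{t^i}{i!}\ \in\ \cH[[t]].
\]
Then $\Gamma(sb)=\partial_t\Gamma b$, and $t$ divides $\Gamma b$ for $b\in\cB$. By \eqref{eq:nochain}, every nonzero $b$ has $\Gamma b\neq0$ and $\ord\Gamma b\le r:=\rho+1$. Applying $\Gamma$ to each factor, with its own variable, gives a map $\cM^{\otimes k}\to\cH^{\otimes k}[[t_1,\dots,t_k]]$, also denoted by $\Gamma$. It has three properties:
\begin{enumerate}[label=(G\arabic*)]
\item $\Gamma D=\partial\,\Gamma$, where $\partial=\partial_{t_1}+\dots+\partial_{t_k}$;
\item $t_1\cdots t_k$ divides $\Gamma\beta$ for every $\beta\in\cB^{\otimes k}$;
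\item if $\zeta\ne0$, then $\Gamma\zeta\ne0$, and its initial form has degree at most $r$ in each variable.
\end{enumerate}
The first two are immediate. For (G3), choose a basis $(b_\alpha)$ of $\cM$ adapted to the finite filtration by $\ord\Gamma b$. The initial forms of the $\Gamma b_\alpha$ are linearly independent and have degree at most $r$. Their tensor products are independent as well. Expand $\zeta$ in the product basis, and keep the terms for which the sum of the orders is least. The corresponding combination of products of initial forms is nonzero, so it is the initial form of $\Gamma\zeta$.

\medskip
\emph{Step 3: $k\le(\rho+2)d$.} Among the nonzero $\zeta_j$, now choose one that minimizes $\ord\Gamma\zeta_j-\epsilon_j$, and call the minimum $\omega$. Put $e:=\epsilon_j$. The hypothesis $\epsilon>\rho$ gives $e\ge r$. Let $\bar P$ be the initial form of $\Gamma\zeta_j$, and let $P$ be a nonzero scalar component of $\bar P$. We check the hypotheses of Lemma~\ref{lem:poly}.

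Property (P1) follows from (G3).

For (P2), apply $\Gamma$ to \eqref{eq:beta}. Each nonzero term $\partial^i\Gamma\zeta_h$ with $i<\epsilon_h$ has order greater than $\omega$. So $\partial^e\bar P$ is the homogeneous part of degree $\omega$ of $\Gamma\beta_j$, both being zero if $\omega<0$. By (G2), it is divisible by $t_1\cdots t_k$.

For (P3), let $i\le e$. By Lemma~\ref{lem:kron}(i) and $\psi=\Pi(D)\delta$, the series $\partial^i\Gamma\zeta_j$ is a linear combination of entries of $\partial^a\Gamma\delta$ with $a\le d$. By (G2), every monomial of $\Gamma\delta$ contains all $k$ variables. Thus every monomial of $\partial^i\Gamma\zeta_j$ omits at most $d$ variables. The same holds for its homogeneous part $\partial^i\bar P$, which gives (P3).

Lemma~\ref{lem:poly} now yields $k\le(r+1)d=(\rho+2)d$.

\medskip
\emph{Step 4: $k\le d$ if $\rho=0$.} For a tensor $\zeta$, write $\hat\zeta(t):=(\Gamma\zeta)(t,\dots,t)$. Since $r=1$, (G2) and (G3) show that the initial form of $\Gamma\beta$, for nonzero $\beta\in\cB^{\otimes k}$, is $t_1\cdots t_k$ times a nonzero vector. Hence $\ord\hat\beta=k$.

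By \eqref{eq:hom} and (G1),
\[
\frac{d\hat\psi}{dt}=A\hat\psi+S\hat\delta,\qquad C\hat\psi=0,\qquad\hat\psi=\Pi(d/dt)\hat\delta.
\]
If $k>d$, the last identity gives $\hat\psi(0)=0$. The first two then give, as formal power series,
\[
\sum_{i\ge0}\int_0^t\frac{(t-\tau)^i}{i!}\,CA^iS\hat\delta(\tau)\,d\tau=0.
\]
The entries of $CA^iS\delta$ lie in $\cB^{\otimes k}$. So the $i$-th summand has order exactly $k+i+1$ if $CA^iS\delta\ne0$, and it vanishes otherwise. These orders are distinct, so $CA^iS\delta=0$ for all $i$. Observability gives $S\delta=0$ and hence $\delta=0$, a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:amb}}\label{ap:amb}

Move the linear part of $\eta$ into $f$, so that $f(x,u)=Ax+Bu$ and $\eta=O(\|v\|^2)$. Take $c_0,\dots,c_\epsilon$ as in \eqref{eq:chain}, with the stated additional property if $\eta\neq0$. Along \eqref{eq:sys},
\[
\tfrac{d}{dt}\,c_iv=c_{i+1}v+c_iV_xS\eta(v),\qquad 0\le i<\epsilon,
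\]
and the last term vanishes for $i\le\epsilon-2$. Hence, for $i\le\epsilon$, the $i$-th time derivative of $\phi(c_0v)$ is an analytic function $\phi_i(v)=O(\|v\|^2)$ that depends linearly on $\phi$. For $i<\epsilon$, it depends only on $c_0v,\dots,c_iv$, which are functions of $x$ alone.

Let $X(s)=\sum_{i<\epsilon}x_is^i$ and $W(s)=\sum_{i\le\epsilon}w_is^i$ form a nonzero kernel vector of \eqref{eq:pencil}. Define
\[
\psi_\phi:=\sum_{i<\epsilon}x_i\phi_i,\qquad\delta_\phi:=\sum_{i\le\epsilon}w_i\phi_i,\qquad\chi_\phi(v):=v+V_x\psi_\phi(v).
\]
Along \eqref{eq:sys}, we have $\dot\psi_\phi=A\psi_\phi+S\delta_\phi$ and $C\psi_\phi=0$, and $\psi_\phi$ vanishes at $t=0$. The Jacobian of $\chi_\phi$ at zero is the identity, so
\[
\eta_\phi:=(\eta+\delta_\phi)\circ\chi_\phi^{-1}
\]
is analytic. For small inputs, $\tilde x:=x+\psi_\phi(v)$ satisfies $V_x\tilde x+V_uu=\chi_\phi(v)$ and
\[
\dot{\tilde x}=A\tilde x+Bu+S\eta_\phi(V_x\tilde x+V_uu),\qquad\tilde x(0)=0,\qquad C\tilde x=Cx.
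\]
Thus $\eta_\phi$ is indistinguishable from $\eta$.

Finally, let $\phi(\tau)-\tilde\phi(\tau)=a\tau^k+O(\tau^{k+1})$ with $a\ne0$. Then $\chi_\phi-\chi_{\tilde\phi}=O(\|v\|^k)$. Since $\eta_\phi$ and $\eta_{\tilde\phi}$ have zero Jacobian at the origin,
\[
\eta_\phi-\eta_{\tilde\phi}=\delta_{\phi-\tilde\phi}+O(\|v\|^{k+1})=a\,W(D)(c_0v)^k+O(\|v\|^{k+1}).
\]
The leading term is nonzero, because $W\ne0$ and nonzero polynomials in $D$ act injectively.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}\label{ap:sharp}

Take two integrator chains $a^{(k+2)}=u_1$ and $b^{(k+1)}=u_2$, with states $a,\dots,a^{(k+1)}$ and $b,\dots,b^{(k)}$. Add a third chain that carries the uncertainty:
\[
\dot\xi_j=\xi_{j+1}+\eta_j(v)\quad(0\le j\le k),\qquad\dot\xi_{k+1}=u_3+\eta_{k+1}(v).
\]
Let $y=(a,b,\xi_0)$, $v_0=a$, and $v_j=a^{(j)}+jb^{(j-1)}$ for $1\le j\le k+1$. For $\eta=0$, this system is minimal and has $\nu=k+2$. Moreover,
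\[
\dot v_j=v_{j+1}-b^{(j)}\quad(0\le j\le k),\qquad\dot v_{k+1}=u_1+(k+1)u_2.
\]
The entries of $v$ and $\dot v$ are therefore independent, and $\rho=0$. Define
\[
\tilde\eta_j(v):=(-1)^j\binom{k+1}{j}\,\partial_\tau^j\Big(\sum_{i=0}^{k+1}v_i\frac{\tau^i}{i!}\Big)^k\Big|_{\tau=0},\qquad0\le j\le k+1.
\]
This polynomial is homogeneous of degree $k$, and $\tilde\eta_0=v_0^k\ne0$.

Consider a smooth input that vanishes near $t=0$, and put $G(t,\tau):=a(t+\tau)+\tau b(t+\tau)$. Then $\partial_\tau^iG(t,0)=v_i(t)$ for $i\le k+1$. In the model with uncertainty $\tilde\eta$, it follows that
\[
\xi_0^{(k+2)}-u_3=\sum_{j=0}^{k+1}\frac{d^{k+1-j}}{dt^{k+1-j}}\,\tilde\eta_j(v(t))=(\partial_t-\partial_\tau)^{k+1}G^k\big|_{\tau=0}.
\]
The right-hand side is zero, since $G^k$ is a polynomial of degree at most $k$ in $\tau$ whose coefficients are functions of $t+\tau$. All signals vanish near $t=0$, so the outputs for $\tilde\eta$ and for $\eta=0$ agree. The same holds for every smooth input by approximation in $L^1$. By Theorem~\ref{thm:main}, this example necessarily has $\epsilon<p$.\hfill$\blacksquare$

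\section{Proof of Proposition~\ref{prop:learn}}\label{ap:learn}

The equations in (1) are \eqref{eq:amp} for the pair $\eta^{[k-1]}$, $\eta$. By Theorem~\ref{thm:main}, the scalar components of the maps $\delta\mapsto(\Lambda_k\delta)(u,t)$ have no common nonzero null vector. They therefore span the dual of the space of homogeneous polynomials of degree $k$, which has dimension $q\binom{p+k-1}{k}$. Select a basis among them.

For (2), extend $\eta$ holomorphically to a complex ball of radius $R$ on which $\|\eta\|\le M$. By Cauchy's estimate, its homogeneous term of degree $k$ is bounded by $M(\|v\|/R)^k$. Hence $\|\eta-\eta^{[K]}\|\le M2^{-K}$ on the ball of radius $R/2$. The second derivatives of the $\eta^{[K]}$ are then bounded on the ball of radius $R/4$, uniformly in $K$.

Let $F_K$ be the vector field with uncertainty $\eta^{[K]}$, and let $F_\infty$ be the true one. All have linearization $(A,B)$. Choose $P\succ0$ with $A^\top P+PA=-2I$. There are a constant $c_1$ and balls $\mathcal X$, $\mathcal U$ about the origin such that, on $\mathcal X\times\mathcal U$ and for all $k_0\le K\le\infty$,
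\[
(\partial_xF_K)^\top P+P\,\partial_xF_K\preceq-I,\qquad\|F_K(0,u)\|\le c_1\|u\|,\qquad\|F_K-F_\infty\|\le c_12^{-K}.
\]
Along each model, $\frac{d}{dt}x^\top Px\le-\|x\|^2+2c_1\|P\|\|x\|\|u\|$. Fix a sublevel set $\mathcal E\subset\mathcal X$ of $x^\top Px$ with nonempty interior. For $\bar u$ small enough, this derivative is negative on the boundary of $\mathcal E$, so $\mathcal E$ is invariant for every $K$. Finally, $e:=x_K-x$ satisfies $e(0)=0$ and
\[
\tfrac{d}{dt}\,e^\top Pe\le-\|e\|^2+2c_1\|P\|\,2^{-K}\|e\|,
\]
which gives the error bound.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:roll}}\label{ap:roll}

Linearize \eqref{eq:roll} with an arbitrary total stiffness matrix $K\in\R^{2\times2}$ and an additive force $w$ in the uncertainty channel. Put
\[
\omega(s):=m_ts^2+k_t,\qquad N(s):=\omega J+s^2I,\qquad H_K(s):=s^2\omega I+N(K+c_ssI).
\]
Eliminating $\theta_b$ and $\theta_w$ gives $H_Kv=-Nw-k_ts^2(u,0)$. The transfer function from $u$ to $y$ is
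\begin{equation}\label{eq:tf}
-k_ts^2\,(H_K)_{22}/\det H_K .
\end{equation}
For every $K$, its denominator has degree $8$ and leading coefficient $m_t^2$. On the vectors $(1,\pm1)$, the matrices $N$ and $H_{\kappa I}$ have eigenvalues
\[
n_\pm=j_\pm\omega+s^2,\qquad h_\pm=s^2\omega+n_\pm(\kappa+c_ss).
\]

\emph{Coprimality.} A common root of $n_+$ and $n_-$, of $n_+$ and $h_+$, or of $n_-$ and $h_-$, would satisfy $s=\omega(s)=0$, which is impossible. A common root of $h_+$ and $h_-$ satisfies $\omega\cdot(\kappa+c_ss)=0$. If $\omega=0$, then $s$ is imaginary and nonzero, and $h_\pm=s^2(\kappa+c_ss)\ne0$. If $\kappa+c_ss=0$, then $h_\pm=s^2\omega>0$. So $h_+$ and $h_-$ are coprime, and so are the polynomials $n_+h_-$ and $n_-h_+$, both of degree $6$.

\emph{Minimality and the masking index.} For $K=\kappa I$, the function \eqref{eq:tf} equals
\[
-\frac{k_ts^2(h_++h_-)}{2h_+h_-}.
\]
Since $h_\pm(0)\ne0$, this fraction is reduced. Hence the linearization, of order $8$, is minimal. If $(X,W)$ is a nonzero kernel vector of \eqref{eq:pencil}, write $W=\alpha(s)(1,1)+\beta(s)(1,-1)$. The zero-output condition reads
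\begin{equation}\label{eq:syz}
\alpha\,n_+h_-+\beta\,n_-h_+=0.
\end{equation}
By coprimality, $\deg W\ge6$. Thus $\epsilon\ge6>p=2$, and $\eta$ is $1$-determined by Theorem~\ref{thm:main}.

\emph{The linear part.} Let $\tilde\eta$ be indistinguishable from $\eta$, with total stiffness $K=\kappa I+E$. The two transfer functions \eqref{eq:tf} agree. One of them is reduced, and their denominators have the same leading term, so their numerators and denominators agree separately.

The numerators give $\omega\,(JE)_{22}+s^2E_{22}=0$. Since $\omega$ and $s^2$ are independent and $J_{21}=(j_+-j_-)/2\ne0$, the second column of $E$ is zero. Write its first column as $\alpha(1,1)+\beta(1,-1)$ with constants $\alpha,\beta$. The determinant is linear in the first column, so equality of the denominators reduces to \eqref{eq:syz}. This forces $\alpha=\beta=0$. Hence $\tilde\eta^{[1]}=\eta^{[1]}$, and therefore $\tilde\eta=\eta$.\hfill$\blacksquare$

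\begin{thebibliography}{99}
\bibitem{source} F.~Ghanipoor, C.~Murguia, P.~Mohajerin Esfahani, and N.~van de Wouw. Model updating for nonlinear systems with stability guarantees. arXiv:2406.06116, 2024.
\bibitem{sain} M.~K. Sain and J.~L. Massey. Invertibility of linear time-invariant dynamical systems. \emph{IEEE Trans. Automat. Control}, 14, 1969.
\bibitem{fault} F.~Ghanipoor, C.~Murguia, P.~Mohajerin Esfahani, and N.~van de Wouw. Robust fault estimators for nonlinear systems: An ultra-local model design. arXiv:2305.14036, 2023.
\bibitem{hong} H.~Hong, A.~Ovchinnikov, G.~Pogudin, and C.~Yap. Global identifiability of differential models. \emph{Comm. Pure Appl. Math.}, 73, 2020.
\bibitem{zhou} T.~Zhou. Structure identifiability of an NDS with LFT parametrized subsystems. arXiv preprint, 2020.
\bibitem{boyd} S.~Boyd and L.~O. Chua. Uniqueness of circuits and systems containing one nonlinearity. \emph{IEEE Trans. Automat. Control}, 30, 1985.
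\bibitem{hsu} K.~Hsu, K.~Poolla, and T.~L. Vincent. Identification of structured nonlinear systems. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{schoukens} M.~Schoukens, A.~Marconato, R.~Pintelon, G.~Vandersteen, and Y.~Rolain. Parametric identification of parallel Wiener--Hammerstein systems. \emph{Automatica}, 51, 2015.
\bibitem{vizuete} R.~Vizuete and J.~M. Hendrickx. Nonlinear network identifiability with full excitations. arXiv:2405.07636, 2024.
\bibitem{loman} T.~E. Loman, A.~P. Browning, and R.~E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289, 2026.
\bibitem{rugh} W.~J. Rugh. \emph{Nonlinear System Theory: The Volterra/Wiener Approach}. Johns Hopkins University Press, 1981.
\bibitem{klu} Y.~Kurylev, M.~Lassas, and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.}, 212, 2018.
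\bibitem{kang} W.~Kang and A.~J. Krener. Extended quadratic controller normal form and dynamic state feedback linearization of nonlinear systems. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{fliess} M.~Fliess. Some basic structural properties of generalized linear systems. \emph{Systems Control Lett.}, 15, 1990.
\bibitem{chern} S.~S. Chern and J.~K. Moser. Real hypersurfaces in complex manifolds. \emph{Acta Math.}, 133, 1974.
\bibitem{vandooren} P.~Van Dooren. The computation of Kronecker's canonical form of a singular pencil. \emph{Linear Algebra Appl.}, 27, 1979.
\bibitem{brunovsky} P.~Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika}, 6, 1970.
\bibitem{gantmacher} F.~R. Gantmacher. \emph{The Theory of Matrices}, Vol.~2. Chelsea, 1959.
\end{thebibliography}

\end{document}
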